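\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{An Exact Rate Theory of Index Policies for Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
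\maketitle

\begin{abstract}
The Whittle index policy is the standard heuristic for restless bandits. Gast, Gaujal, and Yan proved that, at a non-singular uniform global attractor, its reward approaches the linear programming bound exponentially fast in the number $N$ of arms. They left the value of the exponent open. We determine this exponent $I$ through an explicit recursion in the dimension of a single arm, and we show that no policy has a larger one. Under a support condition that holds when all transition probabilities are positive, the gap to the bound is $(\Gamma+o(1))N^{-3/2}e^{-NI}$. We compute $\Gamma$ both for index policies and for the optimal policy. The Lagrangian index order gives the optimal constant, whereas the Whittle order can lose an arbitrarily large factor.
\end{abstract}

\section{Introduction}
The restless bandit~\cite{whittle} is a basic model of sequential resource allocation: $N$ Markov decision processes, called arms, evolve in parallel, and a fixed fraction of them is activated at each step. Exact optimization is intractable in general~\cite{pt}. The usual remedy is to rank the states of one arm by an index and to activate the arms of highest rank~\cite{nino}. Such a policy is evaluated by its gap to the value of a linear programming (LP) relaxation. Gast, Gaujal, and Yan~\cite[Theorem~3.2]{ggy} bounded the gap of the Whittle index policy by $be^{-cN}$ when the mean-field dynamics has a non-singular fixed point that is a uniform global attractor. In~\cite[Remark~3.4]{ggy} they raised the problem of finding the true exponent, which they described as ``if not impossible, a much more demanding task.''

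This paper solves that problem for the discrete-time model in which it was posed. Under an index policy, the mean-field dynamics switches among finitely many linear modes, and reward is lost only when the state leaves the region of one particular mode. Inside that region, exponential moments propagate exactly through a map $\bT(\theta)=B\log(Pe^\theta)$, where $B$ records the budget constraint and $P$ collects the transitions used by the LP solution. Following the iterates of $\bT$ from two rays gives the cheapest way to leave the region and its cost $I$. Theorem~\ref{thm:rate} shows that $I$ is the exact exponent of the gap, both for the Whittle policy and for the optimal policy. Under an additional support condition, Theorem~\ref{thm:sharp} determines both gaps up to a factor $1+o(1)$. This precision is enough to compare different indices, which the exponent alone cannot do.

\section{Related Work}
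Weber and Weiss~\cite{ww} proved asymptotic optimality of the Whittle policy under a global attractor condition, and Verloop~\cite{verloop} extended the result to priority policies derived from the LP. Zhang and Frazier~\cite{zf} showed that non-degeneracy improves on the central limit rate over a finite horizon. For the average reward, exponential upper bounds were obtained for the Whittle policy~\cite{ggy}, for LP-priority policies~\cite{ggylp}, and for a policy that needs only local stability~\cite{hongexp}. The last work also gives an $\Omega(N^{-1/2})$ lower bound for a class of locally unstable instances. Other results include $O(N^{-1/2})$ gaps under weak assumptions~\cite{hong} and exponential convergence in probability for multi-action models~\cite{fu}. To our knowledge, neither the exponent nor a matching lower bound was known in the exponential regime. The Lagrangian, or LP, index is studied in~\cite{bs,ggylp,abs}. The available guarantees for it have the same form as those for the Whittle index.

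Several classical ideas enter the proofs. Describing a rare exit by a path of least cost is due to Freidlin and Wentzell~\cite{fw}. Combining an exponential change of measure with a local limit theorem is the method of Bahadur and Ranga Rao~\cite{br}, and exact recursions for exponential moments are characteristic of branching and affine processes~\cite{dfs}. From switching systems we take a norm built from matrix products~\cite{rs} and the comparison of a switching recursion with one fixed mode driven by the same noise. Lee and Lim~\cite{leelim} use both devices for linear Q-learning. The main difficulty specific to our problem is that $B$ has negative entries. The map $\bT$ therefore need not be monotone or convex, and convergence of its iterates has to be proved up to the exit.

\section{Preliminaries}

\subsection{Notation}
Distributions are row vectors, functions of the state are column vectors, and $\one$ is the all-ones column. Exponentials, logarithms, and inequalities act entrywise. The norm $\|\cdot\|$ of a vector or matrix is the sum of the absolute values of its entries, $\spn(\theta):=\max_i\theta_i-\min_i\theta_i$, and $\KL$ is relative entropy. We write $\E[f;\calE]$ for the expectation of $f$ times the indicator of $\calE$. The positive constants $c$ and $C$ may change from line to line and never depend on $N$.

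\subsection{Restless Bandits and the LP Relaxation}
There are $N$ identical arms with state space $\calS=\{1,\ldots,d\}$. An arm in state $i$ that receives action $a\in\{0,1\}$ earns $r(i,a)$ and moves according to row $i$ of the stochastic matrix $P^a$, independently of the other arms. Exactly $\alpha N$ arms receive action $1$ at each step. Here $\alpha\in(0,1)$ is rational, and $N$ ranges over the integers for which $\alpha N$ is an integer. Let $M_t(i)$ be the fraction of arms in state $i$ at time $t$. The \emph{allocation} $Y_t(i,a)$ is the fraction of arms that are in state $i$ and receive action $a$.

The objective is the long-run average reward per arm. Its value is $V_N^\omega$ under a policy $\omega$, and its optimal value is $V_N^\star$. The optimum is attained by a stationary policy, for which $Y_t$ is a function of $M_t$~\cite{puterman}. From any initial state, the average reward of a stationary policy is its mean reward under some stationary distribution. We therefore take $(M_t)_{t\in\mathbb Z}$ to be stationary. All estimates are uniform over the choice of stationary distribution.

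The LP relaxation maximizes $\sum_{i,a}y(i,a)r(i,a)$ over probability vectors $y$ satisfying
\[
\sum_i y(i,1)=\alpha,\qquad \sum_a y(j,a)=\sum_{i,a}y(i,a)P^a_{ij},\quad j\in\calS.
\]
Denote its value by $V^{\rm LP}$, and define the gaps
\[
\Delta_N^\omega:=V^{\rm LP}-V_N^\omega,\qquad \Delta_N^\star:=V^{\rm LP}-V_N^\star.
\]
For a partition $\calS=\calS_+\cup\{s\}\cup\calS_-$, in which $\calS_\pm$ may be empty, put
\[
\calU:=(\calS_+\times\{1\})\cup(\calS_-\times\{0\})\cup\{(s,0),(s,1)\}.
\]

\begin{assumption}\label{ass:lp}
For some such partition, the LP has a feasible point $y^\star$ with support exactly $\calU$. Moreover, there are $g,\lambda\in\R$ and $h\in\R^d$ such that the reduced cost
\[
\ell(i,a):=g+\lambda a+h_i-r(i,a)-(P^ah)_i
\]
is zero on $\calU$ and positive outside $\calU$.
\end{assumption}

Let $m^\star>0$ be the state marginal of $y^\star$, and let $L_t:=\sum_{i,a}Y_t(i,a)\ell(i,a)$ be the \emph{loss} at time $t$. LP duality expresses the gap as a mean loss.

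\begin{lemma}\label{lem:loss}
Under Assumption~\ref{ass:lp}, the gap $\Delta_N$ of any stationary policy satisfies
\[
\Delta_N=\E[L_0],\qquad \PP(L_0>0)\le CN\Delta_N.
\]
\end{lemma}
\begin{proof}
Every feasible $y$ satisfies $\sum y\ell=g+\lambda\alpha-\sum yr$. The left side is nonnegative and vanishes at $y^\star$, so $V^{\rm LP}=g+\lambda\alpha$. The vector $\E[Y_0]$ is feasible, which gives the identity. Since $NY_0$ is integral, a positive loss is at least $c/N$.
\end{proof}

\subsection{Index Policies and the Global Attractor Property}
An \emph{LP-priority policy} fixes an order of the states that ranks $\calS_+$ above $s$ and $s$ above $\calS_-$, and activates arms in this order. Its mean-field map $\Phi(m):=\E[M_1\mid M_0=m]$ is given by a continuous piecewise affine formula on the simplex that does not depend on $N$. The policy has the \emph{uniform global attractor property} (UGAP) if $\sup_m\|\Phi^t(m)-m^\star\|\to0$ as $t\to\infty$.

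\begin{assumption}\label{ass:ugap}
At least one LP-priority policy has UGAP.
\end{assumption}

Assumptions~\ref{ass:lp} and~\ref{ass:ugap} are in force from now on. To relate them to~\cite{ggy}, charge a single arm $\lambda$ per activation. The arm is \emph{indexable} if each state $i$ has a Whittle index $\nu_i$ such that activation is the only optimal action in $i$ for $\lambda<\nu_i$, and rest is the only optimal action for $\lambda>\nu_i$. In the setting of~\cite[Theorem~3.2]{ggy}, the states form one closed class under every policy, the indices satisfy $\nu_1>\cdots>\nu_d$, and the Whittle policy has UGAP. Its fixed point is also non-singular, meaning that $\sum_{i<s}m_i^\star<\alpha<\sum_{i\le s}m_i^\star$ for some $s$. Take $\calS_+=\{i:i<s\}$ and $\lambda=\nu_s$, let $(g,h)$ solve the single-arm optimality equation, and let $y^\star$ be the allocation at $m^\star$. Both assumptions then hold.

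The \emph{Lagrangian index policy} ranks the states by $\ell(i,0)-\ell(i,1)$. It is also an LP-priority policy, but its order within $\calS_+$ and $\calS_-$ can differ from the Whittle order.

\section{Analysis of the Deterministic Dynamics}

\subsection{The Lossless Mode}
For a \emph{side} $\tau\in\{+,-\}$, let $\chi_\tau$ be the indicator vector of $\calS_\tau$. Put $\alpha_+:=\alpha$ and $\alpha_-:=1-\alpha$. Define $B\in\R^{\calS\times\calU}$ by its columns: the column of $(i,a)$ with $i\ne s$ is the $i$th unit vector, the column of $(s,1)$ is $\alpha_+\one-\chi_+$, and the column of $(s,0)$ is $\alpha_-\one-\chi_-$. Let $P\in\R^{\calU\times\calS}$ have entries $P((i,a),j):=P^a_{ij}$, and set
\[
A:=BP,\qquad \calZ:=\{m:m\one=1,\ mB\ge0\},\qquad \calZ^\circ:=\{m:m\one=1,\ mB>0\}.
\]
We have $B\one=\one$, $m^\star B=y^\star$, and $m^\star A=m^\star$. In particular, $m^\star\in\calZ^\circ$, and $P$ has no zero column.

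The set $\calZ$ consists of the distributions for which both \emph{overflows}
\[
O_\tau(m):=\max\{m\chi_\tau-\alpha_\tau,0\}
\]
vanish. The only vector supported on $\calU$ with state marginal $m$ and active mass $\alpha$ is $mB$. Hence
\begin{equation}\label{eq:zero}
L_t=0\quad\Longleftrightarrow\quad M_t\in\calZ\ \text{ and }\ Y_t=M_tB.
\end{equation}
Every LP-priority policy uses this allocation on $\calZ$, so $\Phi(m)=mA$ there. This mode is stable under UGAP, as also shown in~\cite{hongexp}.

\begin{lemma}\label{lem:norm}
There are $\rho\in(0,1)$ and a norm $|\cdot|_*$ on zero-sum row vectors such that $|xA|_*\le\rho|x|_*$. Consequently, $\|A^k-\one m^\star\|\le C\rho^k$.
\end{lemma}
\begin{proof}
Take a ball in $\calZ^\circ$ around $m^\star$. By UGAP, all orbits lie in this ball from some time $t_0$ on. By continuity, orbits that start close enough to $m^\star$ also lie in it before $t_0$. On these orbits, $(m-m^\star)A^t=\Phi^t(m)-m^\star\to0$. Thus $A$ has spectral radius less than one on zero-sum vectors. Choose $\rho<1$ above this radius and set $|x|_*:=\sum_{k\ge0}\rho^{-k}\|xA^k\|$.
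\end{proof}

\subsection{The Moment Recursion}
For $\theta\in\R^d$, define
\[
\bT(\theta):=B\log(Pe^\theta),\qquad P^\theta(u,j):=\frac{P(u,j)e^{\theta(j)}}{(Pe^\theta)_u},\qquad \theta_k:=\bT^k(\theta).
\]
Then $\bT(0)=0$, $\bT(\theta+z\one)=\bT(\theta)+z\one$ for $z\in\R$, and the Jacobian of $\bT$ is $BP^\theta$. Let $\Omega:=\{\theta:\spn(\theta_k)\to0\}$. On this set, the recursion has a smooth scalar limit.

\begin{lemma}\label{lem:psi}
The set $\Omega$ is open and contains $0$. There is a real-analytic function $\Psi$ on $\Omega$ such that $\theta_k\to\Psi(\theta)\one$. The row vectors $x_k(\theta):=\nabla\Psi(\theta_k)$ satisfy
\begin{equation}\label{eq:tilted}
x_k(\theta)\one=1,\qquad x_k(\theta)=x_{k+1}(\theta)BP^{\theta_k},\qquad x_k(\theta)\to m^\star.
\end{equation}
Both limits are approached geometrically, locally uniformly in $\theta$.
\end{lemma}
\begin{proof}
On the subspace $\{m^\star\theta=0\}$, consider $\bar\bT(\theta):=\bT(\theta)-(m^\star\bT(\theta))\one$. Its derivative at $0$ is the restriction of $A$, which has spectral radius less than one by Lemma~\ref{lem:norm}. In a suitable norm, its holomorphic extension is therefore a strict contraction on a small open complex ball around $0$. On this ball,
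\[
\bT^k(\theta)=\bar\bT^k(\theta)+\sum_{j<k}\bigl(m^\star\bT(\bar\bT^j(\theta))\bigr)\one.
\]
The series converges uniformly and geometrically, so its sum is holomorphic. A real vector belongs to $\Omega$ exactly when one of its iterates lies in this ball up to a multiple of $\one$. This proves the assertions about $\Omega$ and $\Psi$.

Differentiating $\Psi(\theta+z\one)=\Psi(\theta)+z$ and $\Psi=\Psi\circ\bT$ gives the two identities in~\eqref{eq:tilted}. At $\theta=0$, they show that $\nabla\Psi(0)$ has mass one and is fixed by $A$, so $\nabla\Psi(0)=m^\star$. Finally, $\nabla\Psi$ is smooth and unchanged by adding multiples of $\one$ to its argument, which gives the limit in~\eqref{eq:tilted}.
\end{proof}

Call $\theta$ \emph{regular} if $\theta\in\Omega$ and $x_k(\theta)\in\calZ^\circ$ for all $k\ge0$. By Lemma~\ref{lem:psi}, the regular vectors form an open set containing $0$. For each side, put
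\[
\Lambda_\tau(\eta):=\Psi(\eta\chi_\tau),\qquad
\eta_\tau:=\inf\{\eta\ge0:\eta\chi_\tau\text{ is not regular}\}\in(0,\infty].
\]
The exponent will be
\begin{equation}\label{eq:I}
I:=\min\{I_+,I_-\},\qquad
I_\tau:=\begin{cases}\eta_\tau\alpha_\tau-\Lambda_\tau(\eta_\tau),&\eta_\tau<\infty,\\ \infty,&\eta_\tau=\infty.\end{cases}
\end{equation}
Lemma~\ref{lem:cont} below shows that $\Lambda_\tau(\eta_\tau)$ is defined when $\eta_\tau<\infty$. Since $\Lambda_\tau'(\eta)=x_0(\eta\chi_\tau)\chi_\tau$, we have
\begin{equation}\label{eq:slope}
\Lambda_\tau(0)=0,\qquad 0\le\Lambda_\tau'(\eta)<\alpha_\tau\quad\text{for }0\le\eta<\eta_\tau,
\end{equation}
and hence $I>0$. Formula~\eqref{eq:I} involves one scalar parameter per side and a geometrically convergent recursion that costs $O(d^2)$ operations per step. The rewards enter it only through the partition of $\calS$.

\subsection{The Cheapest Exit}
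A \emph{kernel} is a stochastic matrix in $\R^{\calU\times\calS}$ that vanishes wherever $P$ does. A \emph{path} is a sequence $(x_k,Q_k)_{k\ge0}$ of distributions and kernels such that
\[
x_{k+1}\in\calZ,\qquad x_k=x_{k+1}BQ_k,\qquad k\ge0.
\]
The index $k$ counts backward from the endpoint $x_0$, which may lie outside $\calZ$. The \emph{cost} of the path is
\[
J:=\sum_{k\ge0}\sum_{u\in\calU}(x_{k+1}B)_u\KL\bigl(Q_k(u,\cdot)\,\|\,P(u,\cdot)\bigr).
\]
When $(x_k(\theta),P^{\theta_k})_{k\ge0}$ is a path, we call it the \emph{tilted path} of $\theta$.

A path can also be described by its \emph{deviations} $W_k:=\diag(x_{k+1}B)(Q_k-P)$. By Lemma~\ref{lem:norm}, its states and its \emph{flows} $F_k:=\diag(x_{k+1}B)Q_k$ are
\begin{equation}\label{eq:flows}
x_k=m^\star+\sum_{j\ge0}\one^\top W_{k+j}A^j,\qquad F_k=\diag(x_{k+1}B)P+W_k.
\end{equation}
Conversely, take matrices $W_k$ with zero row sums, supported on the support of $P$, of which only finitely many are nonzero. If~\eqref{eq:flows} gives $F_k\ge0$ for all $k$, then normalizing the rows of $F_k$ produces a path of finite cost. Zero rows are replaced by the corresponding rows of $P$.

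The cost of any path is related to $\Psi$ by an exact identity.

\begin{lemma}\label{lem:dual}
For every path and every $\theta\in\Omega$,
\begin{equation}\label{eq:dual}
J=x_0\theta-\Psi(\theta)+\sum_{k\ge0}\sum_u(x_{k+1}B)_u\KL\bigl(Q_k(u,\cdot)\,\|\,P^{\theta_k}(u,\cdot)\bigr).
\end{equation}
In particular, a tilted path costs $x_0(\theta)\theta-\Psi(\theta)$, and a path with $O_\tau(x_0)>0$ costs at least $I_\tau$.
\end{lemma}
\begin{proof}
On the support of $P$, we have $\log(P^{\theta_k}(u,j)/P(u,j))=\theta_k(j)-\log(Pe^{\theta_k})_u$. The $k$th term of $J$ thus exceeds the $k$th term of the last sum by $x_k\theta_k-x_{k+1}\theta_{k+1}$. These differences telescope, and $x_k\theta_k\to\Psi(\theta)$.

If $x_0\chi_\tau>\alpha_\tau$, then~\eqref{eq:dual} gives $J\ge\eta x_0\chi_\tau-\Lambda_\tau(\eta)$ for all $\eta\in[0,\eta_\tau)$. Let $\eta\uparrow\eta_\tau$. The limit is at least $I_\tau$; when $\eta_\tau=\infty$, it is infinite by~\eqref{eq:slope}.
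\end{proof}

We now use~\eqref{eq:dual} to show that the recursion cannot stop converging before the tilted path reaches the boundary of $\calZ$.

\begin{lemma}\label{lem:cont}
Suppose that $\eta_\tau<\infty$, and let $\theta:=\eta_\tau\chi_\tau$. Then $\theta\in\Omega$, every $x_k(\theta)$ lies in $\calZ$, and some $x_k(\theta)$ lies outside $\calZ^\circ$. The tilted path of $\theta$ costs at most $I_\tau$.
\end{lemma}
\begin{proof}
For $0\le\eta<\eta_\tau$, the tilted path of $\eta\chi_\tau$ lies in the compact set $\calZ$. Its cost is at most $\eta_\tau$ by~\eqref{eq:slope} and~\eqref{eq:dual}. Let $\eta\uparrow\eta_\tau$ along a sequence on which every state of the path converges. The limit is a path $(x_k,P^{\theta_k})$, and its cost is finite by Fatou's lemma.

Pinsker's inequality gives $W_k\to0$, so $x_k\to m^\star$ by~\eqref{eq:flows}. The weights $(x_{k+1}B)_u$ are then bounded away from zero for large $k$, and hence $P^{\theta_k}\to P$. Therefore $\theta_k(j)-\log(Pe^{\theta_k})_u\to0$ whenever $P(u,j)>0$. Averaging over $j$ gives $P\theta_k-\log(Pe^{\theta_k})\to0$, so
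\[
\theta_{k+1}=A\theta_k+o(1).
\]
Lemma~\ref{lem:norm} now yields $\spn(\theta_k)\to0$, that is, $\theta\in\Omega$. By continuity, every $x_k(\theta)$ lies in $\calZ$. The vector $\theta$ is not regular because the regular set is open. The cost bound follows from $x_0(\theta)\chi_\tau\le\alpha_\tau$.
\end{proof}

These two lemmas identify $I$ as the least cost of leaving $\calZ$.

\begin{proposition}\label{prop:exit}
The infimum of the costs of paths with $x_0\notin\calZ$ equals $I$. If $I<\infty$, the infimum is approached by paths such that $x_k\in\calZ^\circ$ for all $k\ge1$ and $(x_k,Q_k)=(m^\star,P)$ for all large $k$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:dual} gives the lower bound. Suppose that $I=I_\tau<\infty$. In the tilted path of Lemma~\ref{lem:cont}, take the largest index whose state is outside $\calZ^\circ$, discard the later steps, and relabel that state as $x_0$. The new path costs at most $I$ and has $x_k\in\calZ^\circ$ for $k\ge1$. Its flows converge to $\diag(y^\star)P$, so they are bounded away from zero on the support of $P$, uniformly in $k$. In particular, $x_0>0$. Since $x_0\in\calZ\setminus\calZ^\circ$, it follows that $x_0\chi_\sigma=\alpha_\sigma>m^\star\chi_\sigma$ for some side $\sigma$.

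The deviations $W_k$ decay geometrically. Replace them by $(1+\varepsilon)W_k$ for $k<n$ and by $0$ for $k\ge n$. By~\eqref{eq:flows}, each state changes by $\varepsilon(x_k-m^\star)$ plus a term that tends to zero uniformly in $k$ as $n\to\infty$. For small $\varepsilon$ and then large $n$, the flows remain bounded away from zero on the support of $P$, and the endpoint has a positive overflow on side $\sigma$. The cost of step $k$ is continuous in its flow. It is also at most $C\|W_k\|^2$, since relative entropy is bounded by the chi-square divergence. By dominated convergence, the total cost changes by an arbitrarily small amount.
\end{proof}

\begin{example}
Let $d=2$, $\calS_+=\{1\}$, and $s=2$. Put $p_{ia}:=P^a_{i1}\in(0,1)$ and $f_{ia}(z):=\log(1-p_{ia}+p_{ia}e^z)$. The moment recursion is scalar:
\[
z_0=\eta,\qquad z_{k+1}=f_{11}(z_k)-f_{21}(z_k),\qquad
\Lambda_+(\eta)=\sum_{k\ge0}\bigl[\alpha f_{21}(z_k)+(1-\alpha)f_{20}(z_k)\bigr].
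\]
If $p_{11}=p_{21}\ne p_{20}$, only the first term remains. Strict concavity of the logarithm then gives $\Lambda_+(\eta)<\log(1-m_1^\star+m_1^\star e^\eta)$ for $\eta>0$. Thus $I$ is strictly larger than the exponent obtained by treating the arms as independent samples from $m^\star$.
\end{example}

\section{Exponential Rate Analysis of the Gap}

\subsection{The Reference Chain}
The \emph{reference chain} $(X_t)_{t\ge0}$ is the $N$-arm system held in the lossless mode. While $X_t\in\calZ$, exactly $N(X_tB)_u$ arms move according to row $u$ of $P$. The chain stops at $\kappa:=\min\{t:X_t\notin\calZ\}$. We write $\PP_m$ for its law from $m$, where $Nm$ is always integral. We write $\PP_m^{\theta,n}$ for the law of the first $n$ steps when the step from $t$ to $t+1$ uses $P^{\theta_{n-1-t}}$ instead of $P$.

Any stationary policy can be coupled with this chain. Let
\[
D:=\min\{t\ge0:L_t>0\}.
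\]
By~\eqref{eq:zero}, we may take $X_t=M_t$ for $t\le D$ and give $X$ fresh randomness afterward. Then $D\le\kappa$, and Lemma~\ref{lem:loss} gives
\begin{equation}\label{eq:D}
\PP(D<n)\le CnN\Delta_N.
\end{equation}

The moment recursion gives the likelihood ratio between the two laws of the reference chain.

\begin{lemma}\label{lem:change}
For every $\theta\in\R^d$ and every function $f$ of $(X_0,\ldots,X_n)$,
\[
\E_m[f;\kappa\ge n]=\E_m^{\theta,n}\bigl[f\,e^{N(m\theta_n-X_n\theta)};\kappa\ge n\bigr].
\]
\end{lemma}
\begin{proof}
Let $k=n-1-t$. An arm that moves from $u$ to $j$ at time $t$ contributes $(Pe^{\theta_k})_u\,e^{-\theta_k(j)}$ to the likelihood ratio. The product over the arms is $\exp(N(X_t\theta_{k+1}-X_{t+1}\theta_k))$, and the product over $t$ telescopes.
\end{proof}

We also need concentration over horizons of order $N$. Fix $\gamma_0>0$ such that $|xBQ|_*\le\frac{1+\rho}{2}|x|_*$ for all zero-sum $x$ and all kernels with $\|Q-P\|\le\gamma_0$. The \emph{empirical flow} $\widehat F_t(u,j)$ is the fraction of arms that move from $u$ to $j$ at time $t$.

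\begin{lemma}\label{lem:track}
For all $\gamma,\varepsilon>0$ and $K\ge0$, there are $\delta,c>0$ such that the following statements hold for large $N$.
\begin{enumerate}[(i)]
\item Let $n\le2N$, and let distributions $z_t$ and kernels $Q_t$ satisfy $z_{t+1}=z_tBQ_t$ and $z_tB\ge\gamma\one^\top$ for $t<n$. Suppose that $\|Q_t-P\|\le\gamma_0$ for all but $K$ values of $t$. Run the chain with the kernels $Q_t$ from $\|X_0-z_0\|\le\delta$. With probability at least $1-e^{-cN}$,
\[
\kappa\ge n,\qquad \max_{t\le n}\|X_t-z_t\|\le\varepsilon,\qquad \max_{t<n}\|\widehat F_t-\diag(z_tB)Q_t\|\le\varepsilon.
\]
\item For every $m$, we have $\PP_m(\kappa\ge N,\ \|X_N-m^\star\|>\varepsilon)\le e^{-cN}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t<\kappa$, write $\widehat F_t=\diag(X_tB)Q_t+\xi_t$. Given the past, each entry of $N\xi_t$ is a centered sum of at most $N$ independent indicators. By Hoeffding's inequality and a union bound, all $\|\xi_t\|$ are at most $\delta$, except with probability $e^{-cN}$. The errors satisfy
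\[
X_{t+1}-z_{t+1}=(X_t-z_t)BQ_t+\one^\top\xi_t.
\]
On zero-sum vectors, a product of $j$ consecutive matrices $BQ_t$ has norm at most $C^K(\frac{1+\rho}{2})^j$. Hence $\|X_t-z_t\|\le C_K\delta$ for $t\le\min\{\kappa,n\}$. For small $\delta$, this excludes $\kappa<n$ and proves (i). For (ii), take $z_t=m^\star$ and $Q_t=P$. The initial error then contributes at most $C\rho^N$ at time $N$.
\end{proof}

After $N$ lossless steps, the probability of an exit has a bound that does not depend on the starting point.

\begin{lemma}\label{lem:upper}
Let $N$ be large. If $\eta_\tau<\infty$, then for all $m$ and all $b\ge0$,
\[
\PP_m(\kappa=N,\ O_\tau(X_N)>b)\le2e^{-NI_\tau-N\eta_\tau b}.
\]
If $\eta_\tau=\infty$, this probability is zero.
\end{lemma}
\begin{proof}
If $\eta_\tau<\infty$, apply Lemma~\ref{lem:change} with $\theta=\eta_\tau\chi_\tau$ and $n=N$. Geometric convergence gives $Nm\theta_N=N\Lambda_\tau(\eta_\tau)+o(1)$ uniformly in $m$, and $X_N\theta\ge\eta_\tau(\alpha_\tau+b)$ on the event. If $\eta_\tau=\infty$, then by Lemma~\ref{lem:dual} no path of finite cost overflows on side $\tau$. Lemma~\ref{lem:shadow} in the appendix shows that the event is then impossible.
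\end{proof}

\subsection{The Exact Exponent}
Losses occur in clusters. Call $t$ a \emph{fresh exit} if $M_t\notin\calZ$ and $M_{t-2N},\ldots,M_{t-1}\in\calZ$. Starting from $M_0=m$, let $H(m)$ be the expected total loss at times $t\ge1$, up to the first completion of $2N$ consecutive such times in $\calZ$.

\begin{lemma}\label{lem:cluster}
Let $\omega$ be an LP-priority policy with UGAP. Consider stationary policies, one for each $N$, that agree with $\omega$ on $\calZ$ and whose allocations differ from those of $\omega$ by $O(N^{-1/2})$ elsewhere. For large $N$,
\[
H\le CN,\qquad \Delta_N=\E\bigl[L_0+H(M_0);\ 0\text{ is a fresh exit}\bigr].
\]
\end{lemma}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:track}(i) for the constant sequence $z_t=m^\star$. By UGAP, there is $t_0\ge1$ such that $\|\Phi^{t_0}(m)-m^\star\|\le\delta/2$ for all $m$. Since $\Phi$ is Lipschitz, $M_{t_0}$ differs from $\Phi^{t_0}(m)$ by $O(N^{-1/2})$ in mean, uniformly in the starting state $m$. Thus, from every state, the chain lies in $\calZ$ at all times $t_0,\ldots,t_0+2N-1$ with probability at least $1/2$. Losses are bounded, so $H\le CN$.

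The same estimate shows that such runs occur arbitrarily far in the past, almost surely. Assign each loss to the latest fresh exit at or before it. Given the history up to a fresh exit at time $0$, the expected total assigned to that exit is $L_0+H(M_0)$. By stationarity, the mean loss assigned from time $0$ to time $-t$ equals the mean loss assigned from time $t$ to time $0$. Summing over $t\ge0$ and using Lemma~\ref{lem:loss} gives the identity.
\end{proof}

The following theorem answers the question of~\cite{ggy}.

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass:lp} holds, and let $\omega$ be any LP-priority policy with UGAP. Define $I$ by~\eqref{eq:I}. If $I<\infty$, then
\[
\lim_{N\to\infty}-\frac1N\log\Delta_N^\omega=\lim_{N\to\infty}-\frac1N\log\Delta_N^\star=I.
\]
If $I=\infty$, then $\Delta_N^\omega=\Delta_N^\star=0$ for all large $N$.
\end{theorem}
\begin{proof}
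Under $\omega$, a fresh exit at time $0$ requires the reference chain started from $M_{-N}$ to have $\kappa=N$. By Lemma~\ref{lem:upper}, this has probability at most $4e^{-NI}$. Lemma~\ref{lem:cluster} gives
\begin{equation}\label{eq:crude}
\Delta_N^\star\le\Delta_N^\omega\le CNe^{-NI}.
\end{equation}
This settles the case $I=\infty$. Together with~\eqref{eq:D} and Lemma~\ref{lem:track}(ii), it also shows that, under both $\omega$ and the optimal policy,
\begin{equation}\label{eq:near}
\PP(\|M_0-m^\star\|>\delta)=\PP(\|M_N-m^\star\|>\delta)\le CN^2\Delta_N+e^{-cN}\longrightarrow0
\end{equation}
for every $\delta>0$.

Now let $I<\infty$ and $\varepsilon>0$. Proposition~\ref{prop:exit} provides a path of cost at most $I+\varepsilon$ that goes from $m^\star$ through $\calZ^\circ$ to the complement of $\calZ$ in a fixed number $n$ of steps. Index its kernels $Q_t$ in forward time, and run the chain with them. The log-likelihood ratio of this law to the reference law is
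\[
N\sum_{t<n}\sum_{u,j}\widehat F_t(u,j)\log\frac{Q_t(u,j)}{P(u,j)}.
\]
By Lemma~\ref{lem:track}(i), there is $\delta>0$ such that, from any $m$ with $\|m-m^\star\|\le\delta$, with probability at least $1/2$ we have $\kappa=n$ and this quantity is at most $N(I+2\varepsilon)$. Hence $\PP_m(\kappa=n)\ge\frac12e^{-N(I+2\varepsilon)}$.

Couple the optimal policy with the reference chain. Since $D\le\kappa$, equations~\eqref{eq:D} and~\eqref{eq:near} give
\[
C(n+1)N\Delta_N^\star\ge\PP(D\le n)\ge\tfrac14e^{-N(I+2\varepsilon)}
\]
for large $N$. As $\varepsilon$ is arbitrary, this matches~\eqref{eq:crude}.
\end{proof}

\section{Exact Asymptotics and Comparison of Indices}

All LP-priority policies with UGAP thus have the same exponent. To distinguish them, we determine the factor in front of the exponential. This requires some randomness in the last step before an exit.

\begin{assumption}\label{ass:noise}
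The exponent $I$ is finite. Moreover, after either one of the rows $(s,0)$ and $(s,1)$ is deleted from $P$, the following hold:
\begin{enumerate}[(a)]
\item no column is zero;
\item for each nonempty $\calS_\tau$, some remaining row $u$ has $0<(P\chi_\tau)_u<1$.
\end{enumerate}
\end{assumption}

The assumption holds if $d\ge2$ and $P>0$, since any distribution can then be reached from $m^\star$ in one step at finite cost. Conditions (a) and (b) also allow sparse models, such as birth--death arms that can stay in place or move to any neighbor under both actions.

\subsection{Analysis of a Single Exit}
Let $\calD:=\{\tau:I_\tau=I\}$ be the set of \emph{dominant} sides. The cheapest path to a dominant side touches the boundary only once, even if it is continued by the mean dynamics.

\begin{lemma}\label{lem:geom}
Suppose that Assumption~\ref{ass:noise} holds. Let $\tau\in\calD$ and $x_k^\tau:=x_k(\eta_\tau\chi_\tau)$. Then
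\begin{enumerate}[(i)]
\item $x_k^\tau\in\calZ^\circ$ for all $k\ge1$;
\item $x_0^\tau>0$ and $x_1^\tau A\chi_\tau<x_0^\tau\chi_\tau=\alpha_\tau$;
\item $x_0^\tau A^t\in\calZ^\circ$ for all $t\ge1$.
\end{enumerate}
In particular, $\eta_\tau$ is the first positive root of $\Lambda_\tau'(\eta)=\alpha_\tau$.
\end{lemma}
\begin{proof}
Let $x\in\calZ$ be positive. At most one entry of $xB$ vanishes, and that entry is $(s,0)$ or $(s,1)$. By (a), $xBQ>0$ for every kernel $Q$ with the same support as $P$. By (b), for each nonempty $\calS_\sigma$, the vector $xB$ gives positive weight to a row with $0<(P\chi_\sigma)_u<1$. Since $x_k^\tau\to m^\star$, it follows in particular that every $x_k^\tau$ is positive.

Consider any path with $x_1>0$, with $Q_0$ having the same support as $P$, with $J\le I$, and with $x_0\chi_\sigma\ge\alpha_\sigma$ for some side $\sigma$. We claim that
\begin{equation}\label{eq:claim}
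J=I,\quad\text{and the last step has positive cost.}
\end{equation}
Choose a row $u$ of positive weight with $0<(P\chi_\sigma)_u<1$. Moving a little of $Q_0(u,\cdot)$ into $\calS_\sigma$ gives an overflow at finite cost, so $\eta_\sigma<\infty$ by Lemma~\ref{lem:dual}. Identity~\eqref{eq:dual} with $\theta=\eta_\sigma\chi_\sigma$ now gives $J\ge I_\sigma\ge I$. Equality must hold, so the last sum in~\eqref{eq:dual} vanishes. Hence $Q_0(u,\cdot)=P^\theta(u,\cdot)\ne P(u,\cdot)$, which proves~\eqref{eq:claim}.

The tilted path of $\eta_\tau\chi_\tau$ costs at most $I$. Its last tilt does not decrease the probability of $\calS_\tau$ in any row, and it strictly increases that probability in some row of positive weight. Thus the last step has positive cost, and $x_1^\tau A\chi_\tau<x_0^\tau\chi_\tau$. The part of the path that ends at $x_k^\tau$ with $k\ge1$ costs less than $I$, so~\eqref{eq:claim} gives (i). By Lemma~\ref{lem:cont}, we then have $x_0^\tau\notin\calZ^\circ$. Applying~\eqref{eq:claim} again gives $\eta_\tau x_0^\tau\chi_\tau-\Lambda_\tau(\eta_\tau)=I_\tau$, which completes (ii).

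If (iii) first failed at time $t$, appending $t$ steps with kernel $P$ would give a path of cost $I$ with positive states, whose endpoint is outside $\calZ^\circ$ and whose last step costs nothing. This contradicts~\eqref{eq:claim}.
\end{proof}

We use the local limit theorem for a sum $S$ of independent Bernoulli variables with mean $\mu$ and variance $v>0$; see~\cite{pitman}. If $\varphi_v$ denotes the centered normal density with variance $v$, then
\begin{equation}\label{eq:llt}
\sup_{j\in\mathbb Z}|\PP(S=j)-\varphi_v(j-\mu)|\le C/v
\end{equation}
with a universal constant. For $\tau\in\calD$ and $\varepsilon>0$, define
\begin{gather*}
a_N:=N^{-3/2}e^{-NI},\qquad
K_\tau:=\frac{1}{4\sinh^2(\eta_\tau/2)\sqrt{2\pi\Lambda_\tau''(\eta_\tau)}},\\
\calE_\tau:=\{\kappa\ge N,\ \|X_{N-1}-x_1^\tau\|\le\varepsilon,\ \|X_N-x_0^\tau\|\le\varepsilon\}.
\end{gather*}

\begin{lemma}\label{lem:sharp}
Suppose that Assumption~\ref{ass:noise} holds, and let $\tau\in\calD$. Then $\Lambda_\tau''(\eta_\tau)>0$. For every small $\varepsilon>0$, there are $\delta,c>0$ such that, uniformly over $\|m-m^\star\|\le\delta$ as $N\to\infty$,
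\begin{align}
\E_m[O_\tau(X_N);\calE_\tau]&=(K_\tau+o(1))a_N,\label{eq:main}\\
\PP_m(\kappa=N,\ O_\tau(X_N)>0,\ \calE_\tau^c)&\le2e^{-N(I+c)}.\label{eq:rest}
\end{align}
\end{lemma}
\begin{proof}
Write $\eta=\eta_\tau$, $\chi=\chi_\tau$, $\theta=\eta\chi$, $x_k=x_k^\tau$, and $\widetilde\PP=\PP_m^{\theta,N}$. It suffices to argue along an arbitrary sequence of starting points $m=m_N$. By Lemmas~\ref{lem:psi} and~\ref{lem:geom}, we can apply Lemma~\ref{lem:track}(i) to $z_t=x_{N-t}$. Hence $\widetilde\PP(\calE_\tau^c)\le e^{-cN}$ for small $\delta$, and Lemma~\ref{lem:change} gives~\eqref{eq:rest}. Since $NX_N\chi-N\alpha_\tau$ is an integer, the same lemma gives
\begin{equation}\label{eq:sum}
\E_m[O_\tau(X_N);\calE_\tau]=(1+o(1))\frac{e^{-NI}}N\sum_{j\ge1}je^{-\eta j}q_N(j),
\end{equation}
where $q_N(j):=\widetilde\PP(\calE_\tau,\ NX_N\chi=N\alpha_\tau+j)$.

We first find the fluctuations of $X_{N-1}$. The first $N-1$ steps have law $\PP_m^{\theta_1,N-1}$. Fix $z\in\R^d$ and put $\theta':=\theta_1+z/\sqrt N$. Two applications of Lemma~\ref{lem:change} give
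\[
\widetilde\E\bigl[e^{\sqrt N X_{N-1}z};\kappa\ge N-1\bigr]
=e^{Nm(\bT^{N-1}(\theta')-\bT^{N-1}(\theta_1))}\,\PP_m^{\theta',N-1}(\kappa\ge N-1).
\]
The vector $\theta_1$ is regular, and the constants $\gamma$ and $K$ in Lemma~\ref{lem:track} can be chosen uniformly for tilts near it. For small $\delta$, independent of $z$, the last probability therefore tends to one. By Lemma~\ref{lem:psi}, the exponent equals
\[
N(\Psi(\theta')-\Psi(\theta_1))+o(1)=\sqrt N\,x_1z+\tfrac12z^\top\Sigma z+o(1),\qquad \Sigma:=\nabla^2\Psi(\theta_1).
\]
Limits of log moment generating functions are convex, so $\Sigma$ is positive semidefinite. By the continuity theorem, conditionally on $\kappa\ge N-1$, the vector $\sqrt N(X_{N-1}-x_1)$ converges in law to a centered normal vector with covariance $\Sigma$.

Next, put $p:=P^\theta\chi$, $b:=Bp$, and $v(x):=\sum_u(xB)_up_u(1-p_u)$. Given $X_{N-1}=x\in\calZ$, the variable $NX_N\chi$ is a sum of independent Bernoulli variables with mean $Nxb$ and variance $Nv(x)$. We have $x_1b=x_0\chi=\alpha_\tau$, and $v(x_1)>0$ by Assumption~\ref{ass:noise}(b). Take $\varepsilon$ so small that $v(x)\ge v(x_1)/2$ whenever $\|x-x_1\|\le\varepsilon$. Removing the condition on $X_N$ from $\calE_\tau$ changes $q_N(j)$ by at most $e^{-cN}$. Thus~\eqref{eq:llt} gives, uniformly in $j$,
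\[
\sqrt N\,q_N(j)=\widetilde\E\Bigl[\varphi_{v(X_{N-1})}\Bigl(\tfrac j{\sqrt N}-\sqrt N(X_{N-1}-x_1)b\Bigr);\ \kappa\ge N,\ \|X_{N-1}-x_1\|\le\varepsilon\Bigr]+o(1).
\]
The right side is bounded uniformly in $j$. For fixed $j$, it converges to the value at zero of the normal density with variance $v(x_1)+b^\top\Sigma b$. Differentiating $\Lambda_\tau(\eta)=\Psi(\bT(\eta\chi))$ twice shows that
\[
\Lambda_\tau''(\eta)=v(x_1)+b^\top\Sigma b>0.
\]
Dominated convergence in~\eqref{eq:sum} and the identity $\sum_{j\ge1}je^{-\eta j}=1/(4\sinh^2(\eta/2))$ prove~\eqref{eq:main}.
\end{proof}

\subsection{The Leading Constant}
An overflow on side $+$ forces some arms in $\calS_+$ to rest, and an overflow on side $-$ forces some arms in $\calS_-$ to be active. For an LP-priority policy $\omega$, let $\ell_+^\omega:=\ell(i,0)$ for its lowest-ranked state $i\in\calS_+$, and let $\ell_-^\omega:=\ell(i,1)$ for its highest-ranked state $i\in\calS_-$. The smallest possible prices are
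\[
\ell_+^\star:=\min_{i\in\calS_+}\ell(i,0),\qquad \ell_-^\star:=\min_{i\in\calS_-}\ell(i,1).
\]
Only dominant sides will be needed, and their sets $\calS_\tau$ are nonempty. Every allocation satisfies $L_t\ge\ell_\tau^\star O_\tau(M_t)$. Under $\omega$,
\begin{equation}\label{eq:price}
L_t=\ell_\tau^\omega O_\tau(M_t)\qquad\text{whenever }0<O_\tau(M_t)\le\min_iM_t(i).
\end{equation}

\begin{theorem}\label{thm:sharp}
Suppose that Assumptions~\ref{ass:lp}--\ref{ass:noise} hold, and let $\omega$ be any LP-priority policy with UGAP. Then
\begin{align*}
\Delta_N^\omega&=\Bigl(\sum_{\tau\in\calD}K_\tau\ell_\tau^\omega+o(1)\Bigr)N^{-3/2}e^{-NI},\\
\Delta_N^\star&=\Bigl(\sum_{\tau\in\calD}K_\tau\ell_\tau^\star+o(1)\Bigr)N^{-3/2}e^{-NI}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\widetilde\omega$ use the Lagrangian order when an overflow lies in $(0,N^{-1/2}]$, and use $\omega$ otherwise. At such states, the two allocations differ by at most a constant times the overflow. Lemma~\ref{lem:cluster} therefore applies to both $\omega$ and $\widetilde\omega$.

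Choose $\varepsilon$ small enough for Lemma~\ref{lem:sharp} and for the following three properties to hold for each $\tau\in\calD$ and large $N$:
\begin{enumerate}[(P1)]
\item If $\|m-x_0^\tau\|\le\varepsilon$, then $O_\tau(m)\le\min_im_i$.
\item If $\|m-x_0^\tau\|\le\varepsilon$, then $H(m)\le CNe^{-cN}$ under both policies.
\item If $\|m-x_1^\tau\|\le\varepsilon$, then $\PP_m(O_\tau(X_1)>0)\le e^{-cN}$.
\end{enumerate}
Property (P1) follows from Lemma~\ref{lem:geom}(ii), and (P3) follows from the same statement and Hoeffding's inequality. For (P2), the map $\Phi$ is Lipschitz and $\Phi(x_0^\tau)=x_0^\tau A$. Hence $M_1$ is within $C\varepsilon$ of $x_0^\tau A$, except with probability $e^{-cN}$. Lemmas~\ref{lem:geom}(iii) and~\ref{lem:track}(i) then keep $M_1,\ldots,M_{2N}$ in $\calZ$, except with probability $e^{-cN}$. If the chain does leave $\calZ$, the expected loss from its first departure onward is at most $CN$, by the Markov property and Lemma~\ref{lem:cluster}. With $\varepsilon$ fixed, take $\delta$ from Lemma~\ref{lem:sharp}.

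\emph{Upper bounds.} Use the identity in Lemma~\ref{lem:cluster}, and identify $M_{-N},\ldots,M_0$ with a reference chain. Discard the fresh exits of the following four kinds.
\begin{enumerate}[(1)]
\item Those with $\|M_{-N}-m^\star\|>\delta$. Apply Lemma~\ref{lem:track}(ii) from time $-2N$ and Lemma~\ref{lem:upper} from time $-N$. Their probability is $O(e^{-N(I+c)})$.
\item Those on a side that is not dominant. Lemma~\ref{lem:upper} gives the same bound.
\item Among the rest, those on a dominant side $\tau$ for which $\calE_\tau$ fails. Equation~\eqref{eq:rest} gives the same bound.
\item Those with overflow greater than $N^{-1/2}$. Their probability is $O(e^{-NI-c\sqrt N})$ by Lemma~\ref{lem:upper}.
\end{enumerate}
Since $L_0+H(M_0)\le CN$, the discarded exits contribute $o(a_N)$. The remaining exits have probability $O(e^{-NI})$, so their terms $H(M_0)$ contribute $o(a_N)$ by (P2). On these exits, (P1) and~\eqref{eq:price} give $L_0=\ell_\tau^\omega O_\tau(M_0)$ under $\omega$, and $L_0=\ell_\tau^\star O_\tau(M_0)$ under $\widetilde\omega$. Equation~\eqref{eq:main} and $\Delta_N^\star\le\Delta_N^{\widetilde\omega}$ give both upper bounds.

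\emph{Lower bound for $\omega$.} Couple the policy with the reference chain from time $0$. On $\calE_\tau$, we have $M_N=X_N$. At most one overflow can be positive, so (P1) gives
\[
L_N\ge\sum_{\tau\in\calD}\ell_\tau^\omega O_\tau(X_N)\,1_{\calE_\tau}.
\]
Take expectations and use~\eqref{eq:near} and~\eqref{eq:main}.

\emph{Lower bound for the optimal policy.} This policy might accept an early loss to prevent a later overflow. Couple it with the reference chain, and put
\[
R:=\sum_{\tau\in\calD}\ell_\tau^\star O_\tau(X_N)\,1_{\calE_\tau}.
\]
By~\eqref{eq:near} and~\eqref{eq:main}, $\E[R]\ge(\sum_{\tau\in\calD}K_\tau\ell_\tau^\star+o(1))a_N$. On $\{D\ge N\}$, we have $X_N=M_N$ and thus $R\le L_N$. The event $\{D<N\}$ is determined at time $N-1$. By (P3) and the definition of $\calE_\tau$, the conditional mean of $R$ given the joint history up to that time is at most $Ce^{-cN}$. Therefore~\eqref{eq:D} yields
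\[
\E[R]\le\Delta_N^\star+Ce^{-cN}\,\PP(D<N)\le\bigl(1+CN^2e^{-cN}\bigr)\Delta_N^\star.
\]
This proves the remaining bound.
\end{proof}

Subtracting the two formulas gives the distance to the true optimum.

\begin{corollary}\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:sharp},
\[
V_N^\star-V_N^\omega=\Bigl(\sum_{\tau\in\calD}K_\tau(\ell_\tau^\omega-\ell_\tau^\star)+o(1)\Bigr)N^{-3/2}e^{-NI}.
\]
Thus $\Delta_N^\omega/\Delta_N^\star\to1$ if and only if $\ell_\tau^\omega=\ell_\tau^\star$ on every dominant side. In particular, this ratio tends to one for the Lagrangian index policy whenever that policy has UGAP.
\end{corollary}

The Whittle order need not satisfy this condition, and the limiting ratio can be arbitrarily large with only three states.

\begin{example}
Let $d=3$, $\alpha=1/2$, and $0<q<1/2$. An arm that rests in state $1$ stays there. In every other case, its next state has law $p=(q/2,q/2,1-q)$. Resting earns nothing, and the active rewards are $(2,1,0)$.

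The transitions from states $2$ and $3$ do not depend on the action, so their Whittle indices are $1$ and $0$. For a charge $\lambda<2$, the single-arm gain is positive, and it equals the reduced cost of resting in state $1$. For $\lambda>2$, rest is the only optimal action in every state. The arm is therefore indexable, with indices $(2,1,0)$.

Assumption~\ref{ass:lp} holds with $\calS_+=\{1,2\}$, $s=3$, $m^\star=p$, $\lambda=0$, $g=3q/2$, and $h=(2,1,0)^\top$. The positive reduced costs are $\ell(1,0)=3q/2$ and $\ell(2,0)=1$. For either order of states $1$ and $2$,
\[
O_+(\Phi(m))\le\max\{O_+(m)+q-\tfrac12,0\},
\]
and $\Phi=p$ on $\calZ$. Both orders thus have UGAP. Assumption~\ref{ass:noise} holds because every row of $P$ equals $p>0$. Here $\Lambda_+(\eta)=\log(1-q+qe^\eta)$, which gives
\[
I=-\tfrac12\log\bigl(4q(1-q)\bigr),\qquad K_+=\sqrt{\frac2\pi}\,\frac{q(1-q)}{(1-2q)^2}.
\]
At an overflow, the Whittle policy rests arms in state $2$ and forfeits their reward. The Lagrangian policy rests arms in state $1$, which only postpones their reward. By Theorem~\ref{thm:sharp},
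\[
\frac{\Delta_N^{\rm Whittle}}{\Delta_N^\star}\longrightarrow\frac2{3q},\qquad
\frac{\Delta_N^{\rm Lagrangian}}{\Delta_N^\star}\longrightarrow1.
\]
\end{example}

\section{Conclusion}
We determined the exponential rate at which the Whittle index policy approaches the LP bound at a non-singular uniform global attractor, and we showed that the optimal policy has the same rate. The rate is the least cost of leaving the lossless mode, and it is given by a recursion for a single arm. Under a support condition, we also found the polynomial factor and the leading constant, which favors the Lagrangian order over the Whittle order. The results concern the discrete-time model. For a policy that attains the optimal constant, we show that its distance to the true optimum is $o(N^{-3/2}e^{-NI})$, but we do not determine the exact order of that distance.

\appendix
\section{Finite-Cost Approximation of Long Trajectories}
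This appendix completes the proof of Lemma~\ref{lem:upper}. The idea is to start at $m^\star$ and turn on the deviations of a given trajectory slowly.

\begin{lemma}\label{lem:shadow}
For all large $N$, if $\PP_m(\kappa=N,\ O_\tau(X_N)>0)>0$ for some $m$, then there is a path of finite cost whose endpoint has a positive overflow on side $\tau$.
\end{lemma}
\begin{proof}
Fix a realization of positive probability in this event. Put $x_k:=X_{N-k}$ for $0\le k\le N$. For $k<N$, put $F_k:=\widehat F_{N-1-k}$ and $W_k:=F_k-\diag(x_{k+1}B)P$. These deviations are bounded, and
\[
x_k-m^\star=\sum_{j<N-k}\one^\top W_{k+j}A^j+(x_N-m^\star)A^{N-k}.
\]
For a small $\delta>0$, set $\beta_k:=1-(1-\delta)^{N-k}$, so that $\beta_N=0$. Define $x_k'$ and $F_k'$ by~\eqref{eq:flows} from the deviations $\beta_kW_k$ for $k<N$ and $0$ for $k\ge N$. Since $\beta_k-\beta_{k+j}=(1-\beta_k)((1-\delta)^{-j}-1)$, Lemma~\ref{lem:norm} gives
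\[
\|x_k'-m^\star-\beta_k(x_k-m^\star)\|
\le C(1-\beta_k)\sum_{j\ge0}\bigl((1-\delta)^{-j}-1\bigr)\rho^j
\le C\delta(1-\beta_k).
\]
Using also $\beta_k-\beta_{k+1}=\delta(1-\beta_{k+1})$, we obtain
\[
F_k'=\beta_{k+1}F_k+(1-\beta_{k+1})\bigl(\diag(y^\star)P+O(\delta)\bigr),\qquad k<N,
\]
where the error is supported on the support of $P$. The matrix $\diag(y^\star)P$ is positive on that support. Hence a small $\delta$, independent of $N$, makes every $F_k'$ nonnegative, and the construction is a path of finite cost. Its endpoint satisfies $\|x_0'-x_0\|\le C(1-\delta)^N$. Since $O_\tau(x_0)\ge1/N$, we have $O_\tau(x_0')>0$ for large $N$.
\end{proof}

\end{document}
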